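# ON SHARP UNCERTAINTY PRINCIPLES FOR GRAPH NEURAL NETWORKS WITH PERTURBED INPUTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise in the attributes of a message passing graph neural network (GNN) can identify nodes, but it also blurs the output. A known uncertainty principle states that a smooth GNN separates two classes of noisy $n$-node graphs only if their Wasserstein distance is $\Omega(\sqrt n)$. It assumes polynomial approximability and two-sided gradient bounds, and it is informative only at error $O(n^{-1/2})$. We remove the polynomial assumption and obtain a tight inequality that is informative at constant error. For bounded depth and degree, we then allow any measurable readout, any width and any error below $1/2$, and determine the optimal constant. Finally, for Weisfeiler–Leman equivalent graphs with many acyclic neighborhoods, we prove the $\sqrt n$ barrier for all fixed Lipschitz or polynomial layers, with no lower bound on gradients or variance. This fails for Hölder layers of every exponent below one.

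## 1 Introduction

Message passing GNNs are no more discriminative than the Weisfeiler–Leman (WL) test (Xu et al., 2019). Random node identifiers (IDs) overcome this limit (Sato et al., 2021; Abboud et al., 2021), at the price of a random output. How different must two classes of graphs be for the difference to survive this randomness?

The manuscript *On the Effect of Input Perturbations for Graph Neural Networks*, cited here as [A], measures the difference by a transport cost called the discrepancy. Its main theorem bounds the discrepancy below by a multiple of $\sqrt n$. The theorem has three restrictions. The output must be close to a polynomial, the error must vanish with $n$, and the network, including its readout, must obey upper and lower sensitivity bounds.

Our contributions are as follows.

- We delete the polynomial hypothesis and replace the error term $\delta n$ by $\delta\sqrt n$ (Theorem 1). Both constants in the new inequality are optimal.
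- For bounded depth and degree, we prove an asymptotically exact bound that assumes nothing about the readout and is independent of the width (Theorem 2). At the error levels covered by [A], it gives $\sqrt{n\log n}$ in place of $\sqrt n$.
- For WL-equivalent graphs with many acyclic neighborhoods, we also remove the lower bound on sensitivity (Theorem 3). It follows that the optimal error of a fixed network counting a connected subgraph with a cycle is $\Theta(\sqrt n)$.

## 2 Related works

**Theory of GNNs.** The closest work is [A]. We take from it the model, the discrepancy, and the idea of testing the transport distance against a Lipschitz statistic of the output.

GNNs with random features are universal when the network may depend on $n$ (Abboud et al., 2021; Gonon et al., 2026). For fixed networks, Adam-Day et al. (2023) prove zero-one laws on Erdős–Rényi graphs. Nerem et al. (2026) prove non-universality across sizes using particular Cai–Fürer–Immerman pairs. Their bounds concern the expected output of a Lipschitz model, or finitely many random colors. We treat continuous IDs with discontinuous readouts, and determine the edit distance at which graphs become distinguishable.

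Counting substructures in expectation is studied by Kanatsoulis & Ribeiro (2024) and by Peltonen et al. (2026), who use Hutchinson's estimator. Our upper bound for counting follows the same principle. The use of covering graphs against message passing goes back to Angluin (1980).

**Other related works.** Valettas (2017) uses Gaussian rearrangement to prove anti-concentration, as we do in Theorem 1. Theorem 2 needs a normal approximation in total variation. Related results include Bally & Caramellino (2016), Angst et al. (2023), and Kosov & Zhukova (2026). We prove the version we need from three known tools: the Malliavin–Stein identity (Nourdin & Peccati, 2012), smoothing in the manner of Götze (1991), and an inequality of Ambrosio et al. (2018).

## 3 Background and Problem Formulation

### 3.1 Graph Neural Networks

Graphs are simple, with $n\ge2$ nodes, maximum degree at most $\Delta$, and attributes $x_v,e_{uv}\in\mathbb R^d$. A GNN of depth $k$ computes

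$$h_v^{(0)}=\Phi_0(x_v),\qquad h_v^{(\ell)}=\Phi_\ell\Big(h_v^{(\ell-1)}+\sum_{u\sim v}\Psi_\ell(h_u^{(\ell-1)},e_{uv})\Big),$$

$$S=\sum_v h_v^{(k)},\qquad h=\Phi(S)\in\mathbb R.$$

We call $\Phi_\ell,\Psi_\ell$ the *layers*, $S$ the *pooled vector*, and the Borel function $\Phi$ the *readout*. In [A], $\Phi_0$ is the identity. By padding states with zeros, an update can see a node's state and its summed messages separately.

Norms are Euclidean for vectors and Frobenius for matrices.

**Definition 1.** A map $\phi$ is *$(L,p)$-tame* if $\|\phi(0)\|\le L$ and
$$\|\phi(x)-\phi(y)\|\le L(1+\|x\|+\|y\|)^p\|x-y\|\quad\text{for all }x,y.$$

All Lipschitz maps, such as ReLU networks, and all polynomial maps are tame.

### 3.2 Random Perturbation of Attributes

A graph $G$ has noiseless attributes with $\|\mu_v\|\le B_\mu$ and $1\le\|\rho_{uv}\|\le B_\rho$ on edges. Set $\rho_{uv}=0$ on non-edges. The network receives independent inputs
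$$x_v\sim\mathcal N(\mu_v,\sigma_n^2I/d),\qquad e_{uv}\sim\mathcal N(\rho_{uv},\sigma_e^2I/d)\quad(uv\in E_G),$$
where $\sigma_n>0$ and $\sigma_e\ge0$ are the node and edge noise levels.

We write $S(G)$ and $h(G)$ for the resulting random variables, and $S(G,x)$ for the value at a given input. *No edge attributes* means that $\sigma_e=0$ and all edges carry the same unit vector. Put
$$\tau(G)^2=(n\sigma_n^2+|E_G|\sigma_e^2)/d.$$

### 3.3 Graph Classifiers and Discrepancy

Fix $\lambda>0$ and define
$$\operatorname{dist}(G,G')=\min_{\pi}\Big\{\sum_v\|\mu_v-\mu'_{\pi(v)}\|+\lambda\sum_{u<v}\|\rho_{uv}-\rho'_{\pi(u)\pi(v)}\|\Big\},$$
where $\pi$ ranges over permutations of the nodes.

A classifier $f$ labels a set of *observable* graphs by $\pm1$, and $\eta^\pm$ are the class-conditional distributions. Its *discrepancy* is $\operatorname{disc}(f)=W_1(\eta^+,\eta^-)$, the infimum of $\mathbb E\operatorname{dist}(G,G')$ over couplings of $\eta^+$ and $\eta^-$. Let $\tau_{\min},\tau_{\max}$ be the extreme values of $\tau$ on observable graphs.

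The network predicts $+1$ when $h\ge0$; any other threshold can be absorbed into $\Phi$. Let $\delta_\pm$ be its error probabilities on the two classes, and put $\delta=(\delta_++\delta_-)/2$. For equally likely classes this is the ordinary error. Some balance is necessary, since a constant prediction is accurate when one class is rare.

## 4 Main Results

### 4.1 Removing the Polynomial Hypothesis

**Theorem 1.** *Suppose that a GNN satisfies the following for all observable $G,G'$.*

- *[gradient upper bound] The output is $L_{\max}$-Lipschitz in each perturbed attribute.*
- *[gradient lower bound] $\|\mathbb E\,\partial_i h(G)\|\ge L_{\min}$ for each perturbed attribute $i$.*
- *[stability] Under some coupling, $\|h(G)-h(G')\|_{L^2}\le\mathscr L\operatorname{dist}(G,G')$.*

*Then*
$$\mathscr L\operatorname{disc}(f)\ \ge\ 2L_{\min}\tau_{\min}-4\delta L_{\max}\tau_{\max}.\tag{1}$$
*Without the gradient lower bound, (1) holds with $\inf_G\operatorname{var}h(G)/(L_{\max}\tau_{\max})$ in place of $L_{\min}\tau_{\min}$.*

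Stability is not an additional assumption. The upper bounds assumed in [A] give $\mathscr L\le KL_{\max}$, with the same constant $K$ that appears there (Lemma 1).

**Remark 1.** For balanced classes, the bound derived in [A] is
$$KL_{\max}\Big(\operatorname{disc}(f)+8.68A^4\delta n(2B_\mu+\lambda B_\rho\Delta)\Big)\ge\frac{0.17L_{\min}}{A^2}\sqrt{\frac{n(\sigma_n^2+\sigma_e^2\Delta_{\min}/2)}{d}}.\tag{2}$$
Here $\Delta_{\min}$ is the minimum degree, and $A=1+2C_{\rm poly}(1+3^{k_{\rm poly}/2})$ depends on the accuracy and degree of the polynomial approximation. We have restored a factor $1/d$ omitted from Equation (29) of [A].

The square root in (2) is at most $\tau_{\min}$. Thus (1) implies (2) for fixed noise levels and large $n$. For bounded parameters, (2) is vacuous once $\delta\gg n^{-1/2}$, whereas (1) is informative up to a constant error.

**Remark 2.** The proof in [A] uses polynomial approximation at all attribute values. A polynomial within bounded distance of a Lipschitz function is affine, so the hypothesis is restrictive. It excludes even $\sum_v\log(1+e^{x_v})$, which Theorem 1 covers.

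**Proposition 1.** *Let $d=\lambda=1$, with no edge attributes, so that $\tau=\sigma_n\sqrt n$. Let $0<r\le1/2$ and $0\le\delta\le r/2$. For large $n$, there are a classifier and a GNN with $\mathscr L=L_{\max}=1$, $L_{\min}=r$, error at most $\delta$, and*
$$\operatorname{disc}(f)\le2r\tau-4\delta\tau+2.$$

So (1) is tight up to an additive $2$ throughout this range. Under its hypotheses, the $\sqrt n$ barrier disappears exactly at $\delta=L_{\min}/(2L_{\max})$.

### 4.2 Uncertainty for Arbitrary Readouts

To reach all errors below $1/2$, we place the hypotheses on the layers alone. Let $Q(t)=\mathbb P(\mathcal N(0,1)>t)$.

**Theorem 2.** *Suppose that the following hold.*

- *[tame layers] All layers are $(L,p)$-tame.*
- *[variance lower bound] There are a subspace $V$, a vector $s_0$ and $\nu>0$ such that, for every observable $G$, we have $S(G)\in s_0+V$ almost surely and $\operatorname{var}\langle u,S(G)\rangle\ge\nu^2$ for all unit $u\in V$.*

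*Let $\mathscr L_0$ be the Lipschitz constant of $G\mapsto\mathbb ES(G)$ on observable graphs. Then $\mathscr L_0\le C$, and every readout satisfies*
$$\delta\ \ge\ Q\Big(\frac{\mathscr L_0\operatorname{disc}(f)}{2\nu}\Big)-C\,\frac{\sqrt n\log n+\operatorname{disc}(f)}{\nu^2}.\tag{3}$$
*The constant $C$ depends only on $L,p,k,\Delta,d,\lambda,B_\mu,B_\rho$ and the noise levels.*

For scalar $S$, the gradient lower bound applied to $S$ allows $\nu=L_{\min}\tau_{\min}$. The natural regime is therefore $\nu^2\gtrsim n$.

**Remark 3.** In that regime, if $\operatorname{disc}(f)=o(n)$ and $\delta\in(0,1/2)$ is fixed, (3) gives
$$\mathscr L_0\operatorname{disc}(f)\ge\big(2Q^{-1}(\delta)-o(1)\big)\nu.$$
If $\delta=O(n^{-1/2})$, it gives $\operatorname{disc}(f)\gtrsim\sqrt{n\log n}$.

The leading term of (3) is attained. Take $d=1$ and $S=\sum_vx_v$, and compare edgeless graphs with $\mu\equiv0$ and $\mu\equiv t/n$. Then $\operatorname{disc}(f)=t$, $\mathscr L_0=1$ and $\nu=\sigma_n\sqrt n$. Thresholding at $t/2$ has error exactly $Q(t/(2\nu))$.

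### 4.3 Random IDs without a Sensitivity Assumption

A network that ignores its noise can count edges exactly, so lower bounds on sensitivity cannot be dropped for all tasks. They can be dropped for a broad class of tasks beyond the WL test.

The *color* of $v$ is the isomorphism type of the rooted tree of non-backtracking walks of length at most $2k$ from $v$, ignoring attributes. It is equivalent to the WL color after $2k$ rounds (Angluin, 1980; Krebs & Verbitsky, 2015). Call $v$ *acyclic* if its radius-$2k$ ball induces a tree.

**Theorem 3.** *Fix any tame layers and $\alpha>0$. Assume no edge attributes, and suppose that the following hold.*

- *[WL equivalence] All observable graphs have the same number of nodes of each color.*
- *[acyclic nodes] In each observable graph, each color that occurs is carried by at least $\alpha n$ acyclic nodes.*

*Then the variance hypothesis of Theorem 2 holds with $\nu^2=cn$, and every readout satisfies*
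$$\delta\ \ge\ \frac12-C\,\frac{\operatorname{disc}(f)+\log n}{\sqrt n}.\tag{4}$$
*The constants $c,C>0$ do not depend on $n$, the observable graphs, $f$ or the readout. For polynomial layers of given depth and degree, $C$ in (4) is also independent of the coefficients and widths.*

For example, the hypotheses hold for any family of $\Delta$-regular graphs in which an $\alpha$ fraction of the nodes are acyclic. The node attributes $\mu_v$ are arbitrary subject to their norm bound.

**Proposition 2.** *After any one of the following changes to Theorem 3, fixed layers can achieve $\delta=0$ with $\operatorname{disc}(f)=O(1)$ for arbitrarily large $n$:*

1. *dropping WL equivalence;*
2. *dropping the condition on acyclic nodes;*
3. *composing the last layer with an $a$-Hölder function, for any prescribed $a\in(0,1)$.*

## 5 Applications of the Bounds

In [A], a counting error of order $\sqrt n$ is deduced for networks that satisfy all the hypotheses of its theorem. Theorem 3 gives this for every fixed choice of tame layers, and the order is attained.

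**Proposition 3.** *Let $H$ be a connected graph that contains a cycle and has maximum degree at most $\Delta$. Let $\#H(G)$ count either its copies or its induced copies. Assume $\mu\equiv0$ and no edge attributes.*

1. *For any fixed tame layers there is $c>0$ such that, for all large $n$ and every readout, some $n$-node graph satisfies $\mathbb P(|h(G)-\#H(G)|\ge c\sqrt n)\ge1/3$.*
2. *Some fixed GNN with polynomial layers satisfies $\mathbb Eh(G)=\#H(G)$ and $\operatorname{var}h(G)=O(n)$ for all $G$.*

## 6 Conclusion

The uncertainty principle needs no polynomial approximation, and for local networks it needs no regularity of the readout. For WL-equivalent graphs with many acyclic nodes, tameness of the layers suffices.

Theorem 1 applies at any depth and degree. The constants in Theorems 2 and 3 depend on both, and those theorems do not cover global aggregation between layers. The constant in Theorem 3 is not explicit.

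## References

[A] Anonymous. On the effect of input perturbations for graph neural networks. Manuscript under double-blind review.

R. Abboud, İ. Ceylan, M. Grohe, T. Lukasiewicz. The surprising power of graph neural networks with random node initialization. *IJCAI*, 2021.

S. Adam-Day, T. Iliant, İ. Ceylan. Zero-one laws of graph neural networks. *NeurIPS*, 2023.

L. Ambrosio, E. Bruè, D. Trevisan. Lusin type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD(K,∞) spaces. *Advances in Mathematics*, 2018. arXiv:1712.06315.

D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

J. Angst, F. Dalmao, G. Poly. A total variation version of Breuer–Major central limit theorem under $\mathbb D^{1,2}$ assumption. arXiv:2309.06265, 2023.

V. Bally, L. Caramellino. Asymptotic development for the CLT in total variation distance. *Bernoulli*, 2016.

C. Borell. The Brunn–Minkowski inequality in Gauss space. *Inventiones Mathematicae*, 1975.

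L. Gonon, T. Meyer-Brandis, N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.

F. Götze. On the rate of convergence in the multivariate CLT. *Annals of Probability*, 1991.

C. Kanatsoulis, A. Ribeiro. Counting graph substructures with graph neural networks. *ICLR*, 2024.

E. Kosov, A. Zhukova. Estimates of the total variation distance between laws of Sobolev mappings on Gaussian spaces. arXiv:2607.25645, 2026.

A. Krebs, O. Verbitsky. Universal covers, color refinement, and two-variable counting logic: lower bounds for the depth. *LICS*, 2015.

L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.

R. Nerem, M. Black, A. Vasileiou, C. Morris, Y. Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

I. Nourdin, G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

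S. Peltonen, H. Ç. Bilgi, K. Atasu. Random probing for structural self-interactions in graph neural networks. arXiv:2610.18164, 2026.

R. Sato, M. Yamada, H. Kashima. Random features strengthen graph neural networks. *SDM*, 2021.

P. Valettas. On the tightness of Gaussian concentration for convex functions. arXiv:1706.09446, 2017.

K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A Proof of Theorem 1

### A.1 Rearrangement and Transport

View $h(G)$ as a function of the standardized noise $Z$. By Cauchy–Schwarz, it is $b$-Lipschitz with $b=L_{\max}\tau_{\max}$. Also $\|\mathbb E\nabla_Zh\|\ge L_{\min}\tau_{\min}$.

Let $N\sim\mathcal N(0,1)$ and define
$$g_G(z)=\inf\{y:\mathbb P(h(G)\le y)\ge\mathbb P(N\le z)\}.$$
Then $g_G$ is nondecreasing, and $g_G(N)$ has the law of $h(G)$.

Gaussian isoperimetry (Borell, 1975) says that the closed $t$-neighborhood of a set of measure at least $\mathbb P(N\le z)$ has measure at least $\mathbb P(N\le z+t)$. Applied to $\{h\le g_G(z)\}$, it gives $g_G(z+t)\le g_G(z)+bt$. Hence $g_G$ is Lipschitz, with $0\le g_G'\le b$.

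The monotone coupling of two real laws maximizes the expected product. So, for each unit vector $u$, Gaussian integration by parts gives
$$\mathbb Eg_G'(N)=\mathbb E[Ng_G(N)]\ge\mathbb E[\langle u,Z\rangle h(G)]=\langle u,\mathbb E\nabla_Zh\rangle.$$
Thus $a:=\inf_G\mathbb Eg_G'(N)\ge L_{\min}\tau_{\min}$. The Gaussian Poincaré inequality also gives
$$\operatorname{var}h(G)\le\mathbb Eg_G'(N)^2\le b\,\mathbb Eg_G'(N).$$
Both assertions will therefore follow from $\mathscr L\operatorname{disc}(f)\ge2a-4b\delta$.

Consider the statistic
$$\Lambda(G)=\mathbb E\big[N\,|g_G(N)|\big]=\mathbb E\big[\operatorname{sgn}(g_G(N))\,g_G'(N)\big].$$
The monotone coupling minimizes the $L^2$ distance, so
$$|\Lambda(G)-\Lambda(G')|\le\|g_G(N)-g_{G'}(N)\|_{L^2}\le\mathscr L\operatorname{dist}(G,G').$$

Let $e(G)$ be the error probability on $G$. Since $g_G'=0$ almost everywhere on $\{g_G=0\}$, and the sign of $g_G$ is opposite to $f(G)$ with probability at most $e(G)$,
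$$f(G)\Lambda(G)\ge a-2b\,e(G).$$
Integrating over any coupling of $\eta^+$ and $\eta^-$ gives $\mathscr L\,\mathbb E\operatorname{dist}\ge2a-2b(\delta_++\delta_-)$. Take the infimum over couplings. ∎

### A.2 The Stability Constant

The *shared coupling* of $G,G'$ aligns them by an optimal permutation and uses the same noise on common nodes and edges.

The next lemma is an $L^2$ version of the estimate in Appendix B.4 of [A]. We state its hypotheses in the form used by that proof, which includes derivatives with respect to hidden states.

**Lemma 1.** *Suppose that, on observable graphs and at all input values:*

1. *$h$ is $L_{\max}$-Lipschitz in each attribute, and in each offset added to the argument of $\Phi_\ell$ at a node;*
2. *$\|h_v^{(\ell-1)}\|\le L_h(\operatorname{avg}_u\|x_u\|+\operatorname{avg}_{uw}\|e_{uw}\|)+B_h$;*
3. *$\|\Psi_\ell(y,e)\|\le L_\Psi(\|y\|+\|e\|)$.*

*Put $R_h=L_h(B_\mu+\sigma_n+B_\rho+\sigma_e)+B_h$. Then stability holds with $\mathscr L=KL_{\max}$, where*
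$$K=1+\lambda^{-1}\big(1+2kL_\Psi(R_h+1+\sigma_e)\big).$$

*Proof.* Use the shared coupling. In $G$, replace the attributes of all nodes and common edges by those of $G'$. This changes the output by at most $L_{\max}(1+\lambda^{-1})\operatorname{dist}(G,G')$.

Next insert offsets that add the messages along $E_{G'}\setminus E_G$ and subtract those along $E_G\setminus E_{G'}$, all evaluated at the hidden states of $G'$. By induction on $\ell$, the hidden states now equal those of $G'$.

Each differing edge $uv$ contributes $2k$ messages. By Minkowski's inequality and $\|\rho_{uv}\|\ge1$, each has $L^2$ norm at most
$$L_\Psi(R_h+\|\rho_{uv}\|+\sigma_e)\le L_\Psi(R_h+1+\sigma_e)\|\rho_{uv}\|.$$
The norms $\|\rho_{uv}\|$ of the differing edges sum to at most $\operatorname{dist}(G,G')/\lambda$. ∎

## B Proof of Theorem 2

We show that $S(G)$ is close to a Gaussian in total variation, and then compare Gaussians. Write $d_{TV}(X,Y)=\sup_E|\mathbb P(X\in E)-\mathbb P(Y\in E)|$, and let $\gamma$ be standard Gaussian measure. In B.1 and B.2, $C$ denotes absolute constants.

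### B.1 Maps Close to the Identity

We use the following published facts, valid in every dimension.

**(F1)** For $u\in W^{1,2}(\gamma)$, there is $g\ge0$ with $\|g\|_{L^2}\le C\|\nabla u\|_{L^2}$ such that
$$|u(x)-u(y)|\le\|x-y\|(g(x)+g(y))$$
for all $x,y$ outside a null set (Ambrosio et al., 2018, Theorems 4.1 and 2.2 with $p=2$).

**(F2)** For a vector field $R\in W^{1,2}(\gamma)$ and $T\sim\gamma$,
$$\mathbb E\big(\operatorname{tr}\nabla R(T)-\langle T,R(T)\rangle\big)^2\le\mathbb E\|R(T)\|^2+\mathbb E\|\nabla R(T)\|^2.$$

**(F3)** Put $P_ru(z)=\mathbb Eu(rz+\sqrt{1-r^2}\,T)$. For $u,w\in W^{1,2}(\gamma)$,
$$\operatorname{cov}_\gamma(u,w)=\int_0^1\mathbb E_\gamma\langle P_r\nabla u,\nabla w\rangle\,dr.$$

For (F2) and (F3), see Nourdin & Peccati (2012, Chapter 2).

**Lemma 2.** *Let $T\sim\mathcal N(0,I_q)$, and let $R:\mathbb R^q\to\mathbb R^q$ be locally Lipschitz with $\mathbb ER(T)=0$ and $\mathbb E\|\nabla R(T)\|^2=a^2$. Then $d_{TV}(T+R(T),T)\le Ca$.*

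*Proof.* We may assume $a\le1$. Poincaré's inequality gives $\mathbb E\|R\|^2\le a^2$.

Apply (F1) to each coordinate of $R$, and set $g=(\sum_jg_j^2)^{1/2}$. Then $\mathbb Eg^2\le Ca^2$, and outside a null set,
$$\|R(x)-R(y)\|\le\|x-y\|(g(x)+g(y)).$$
Let $A$ consist of the points outside this null set where $g\le1/4$ and $R$ is differentiable with $\|\nabla R\|\le1/2$. Then $\gamma(A^c)\le Ca^2$, and $\Theta(x)=x+R(x)$ is injective on $A$.

For a Borel set $E$, the area formula gives
$$\gamma(E)\ge\int_{A\cap\Theta^{-1}E}e^{\ell}\,d\gamma,\qquad \ell=\log\det(I+\nabla R)-\langle x,R\rangle-\tfrac12\|R\|^2.$$
Since $e^\ell\ge1+\ell$,
$$\mathbb P(\Theta(T)\in E)-\gamma(E)\le\gamma(A^c)+\int_A|\ell|\,d\gamma.$$
On $A$, the power series of the logarithm gives $|\log\det(I+\nabla R)-\operatorname{tr}\nabla R|\le\|\nabla R\|^2$. By (F2), the last integral is at most $\sqrt2a+\frac32a^2$. ∎

### B.2 Normal Approximation

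**Lemma 3.** *Let $Z=(Z_1,\dots,Z_m)$ be a standard Gaussian vector split into $m\ge2$ blocks. Let $F=F(Z)\in\mathbb R^q$ be locally Lipschitz, with mean zero, covariance $I$, and Jacobian $J=(J_1,\dots,J_m)$.*

*Suppose that $\mathbb E\|J_i\|^4\le\beta^4$, that $J_i$ depends only on the blocks in a set $A_i\ni i$, and that each $A_i$ meets at most $D$ of $A_1,\dots,A_m$. Then, for $N\sim\mathcal N(0,I_q)$,*
$$d_{TV}(F,N)\le C\beta^2\sqrt{mD}\,\log m.$$

*Proof.* Put $\varepsilon=\beta^2\sqrt{mD}$ and $\kappa^2=m\beta^2$, and assume $\varepsilon\le1$. Poincaré's inequality gives $1\le q\le\mathbb E\|J\|^2\le\kappa^2$.

If random matrices $X_i$ satisfy $\mathbb E\|X_i\|^2\le\beta^4$, and $X_i,X_j$ are independent whenever $A_i\cap A_j=\emptyset$, then expanding the square gives
$$\mathbb E\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|^2\le\varepsilon^2.\tag{5}$$

**Step 1: a nondegenerate averaged Jacobian.** Write $Z=\sqrt{1-\zeta^2}\,U+\zeta W$, where $U,W$ are independent standard Gaussians and $\zeta^2=1/(2\kappa^2)$. Set
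$$B=\mathbb E[J\mid U],\qquad\Gamma=BB^\top=\sum_iB_iB_i^\top.$$

For a unit vector $u$, let $c_j$ be the squared norm of the degree-$j$ Hermite component of $\langle u,F\rangle$. Then $\sum_{j\ge1}c_j=1$ and $\sum_jjc_j\le\kappa^2$. Hence
$$u^\top(\mathbb E\Gamma)u=\sum_{j\ge1}j(1-\zeta^2)^{j-1}c_j\ge\sum_{j\ge1}(1-j\zeta^2)c_j\ge\tfrac12.$$
By (5) and Markov's inequality, the event $\mathcal E=\{\Gamma\succeq I/4\}$ has probability at least $1-16\varepsilon^2$.

**Step 2: insensitivity to shifts.** Condition on a value of $U$ in $\mathcal E$. The matrix $O=B^\top\Gamma^{-1/2}$ has orthonormal columns. Thus $T=O^\top W$ is standard Gaussian and independent of $W^\perp=W-OT$.

Condition also on $W^\perp$. Then $Z$ is affine in $T$, with derivative $\zeta O$. Write
$$F=\zeta\,\Gamma^{1/2}\big(c+T+R(T)\big),$$
choosing the constant vector $c$ so that $R$ is centered. The chain rule applies almost surely, because $F$ is differentiable at $Z$ almost surely. It gives
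$$\nabla R=\Gamma^{-1/2}(J-B)B^\top\Gamma^{-1/2}.$$

The matrices $(J_i-B_i)B_i^\top=J_iB_i^\top-\mathbb E[J_iB_i^\top\mid U]$ are centered and satisfy the conditions of (5). Therefore $\mathbb E[\mathbf 1_{\mathcal E}\|\nabla R\|^2]\le16\varepsilon^2$.

By Lemma 2, the conditional law of $F$ on $\mathcal E$ is, on average, within $C\varepsilon$ of a Gaussian with covariance $\zeta^2\Gamma\succeq I/(8\kappa^2)$. Shifting such a Gaussian by $y$ moves it by at most $2\kappa\|y\|$ in total variation. Removing the conditioning, we get
$$d_{TV}(F+y,F)\le C\varepsilon+2\kappa\|y\|\qquad(y\in\mathbb R^q).$$
Take $N$ independent of $F$, and put $\theta=m^{-1/2}$. Since $\mathbb E\|N\|\le\kappa$ and $\kappa^2\theta\le\varepsilon$,
$$d_{TV}(F+\theta N,F)\le C\varepsilon.\tag{6}$$
Shifting a standard Gaussian in the same way gives $d_{TV}(\sqrt{1+\theta^2}\,N,N)\le\theta\sqrt q\le\varepsilon$.

**Step 3: comparison after smoothing.** Let $M=\int_0^1J\,(P_rJ)^\top dr$, evaluated at $Z$. By (F3), $\mathbb EM=I$, and
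$$\mathbb E\langle F,\nabla\psi(F)\rangle=\mathbb E\langle M,\nabla^2\psi(F)\rangle$$
for smooth $\psi$ with bounded first and second derivatives. By (5), $\mathbb E\|M-I\|\le\varepsilon$.

For Borel $\varphi:\mathbb R^q\to[0,1]$, put $\varphi_t(x)=\mathbb E\varphi(x+\sqrt tN)$. Then
$$\nabla^2\varphi_t(x)=t^{-1}\,\mathbb E\big[(\varphi(x+\sqrt tN)-\tfrac12)(NN^\top-I)\big].$$
For every matrix $Y$, the variable $\langle Y,NN^\top-I\rangle$ has second moment at most $2\|Y\|^2$. Hence $\|\nabla^2\varphi_t\|\le1/t$.

For $0<s<1$, the heat equation and the identity for $M$ give
$$\frac{d}{ds}\mathbb E\varphi_{s+\theta^2}(\sqrt{1-s}\,F)=\tfrac12\,\mathbb E\big\langle I-M,\nabla^2\varphi_{s+\theta^2}(\sqrt{1-s}\,F)\big\rangle.$$
The right side has absolute value at most $\varepsilon/(2(s+\theta^2))$. Integrating,
$$d_{TV}(F+\theta N,\sqrt{1+\theta^2}\,N)\le\tfrac\varepsilon2\log(1+m).$$
Combine this with the two bounds at the end of Step 2. ∎

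### B.3 Consequences of Tameness

From now on, $C$ may depend on the parameters listed in Theorem 2. Write $h_v=h_v^{(k)}$.

**Lemma 4.** *For tame layers, $\|h_v(G)\|_{L^2}\le C$, and $\mathbb E\|\partial_iS(G)\|^4\le C$ for each standardized noise block $i$. Moreover,*
$$\|\mathbb ES(G)-\mathbb ES(G')\|+\|\operatorname{cov}S(G)-\operatorname{cov}S(G')\|\le C\operatorname{dist}(G,G').$$

*Proof.* Compositions and bounded sums of tame maps are tame, with constants independent of the dimensions. So $h_v$ is a $(C,C)$-tame function of the attributes in its radius-$k$ ball. Each ball contains at most $C$ attributes, and each attribute lies in at most $C$ balls. The moment bounds follow, since $\partial_iS$ has only $d$ columns.

Use the shared coupling, and put $\xi_v=h_v(G)-h_v(G')$ and $t=\operatorname{dist}(G,G')$. At most $t/\lambda$ edges belong to only one graph. At most $Ct$ nodes lie within distance $k$ of such an edge in $G\cup G'$, and each has $\|\xi_v\|_{L^2}\le C$.

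At every other node, the two balls coincide as graphs. There, tameness bounds $\|\xi_v\|_{L^2}$ by $C$ times the sum of the noiseless attribute differences in the ball. Hence
$$\sum_v\|\xi_v\|_{L^2}\le Ct,$$
which bounds the difference of the means.

Finally, with $S=S(G)$ and $S'=S(G')$,
$$\operatorname{cov}S-\operatorname{cov}S'=\operatorname{cov}(S-S',S)+\operatorname{cov}(S',S-S').$$
Expand both terms over pairs of nodes. Each $\xi_v$ is independent of $h_u(G)$ and $h_u(G')$ for all but $C$ nodes $u$. Each remaining term has norm at most $C\|\xi_v\|_{L^2}$. ∎

### B.4 Completing the Proof

If $V=\{0\}$, then $S$ is constant and $\delta=1/2$. Otherwise, identify $s_0+V$ isometrically with $\mathbb R^q$. Let $m_G$ and $\Sigma_G\succeq\nu^2I$ be the mean and covariance of $S(G)$.

Apply Lemma 3 to $\Sigma_G^{-1/2}(S(G)-m_G)$. There are at most $Cn$ blocks, locality gives $D\le C$, and Lemma 4 gives $\beta\le C/\nu$. Thus
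$$d_{TV}\big(S(G),\mathcal N(m_G,\Sigma_G)\big)\le C\sqrt n\log n/\nu^2.$$

Let $t=\operatorname{dist}(G,G')$. Changing the Gaussian mean from $m_G$ to $m_{G'}$ costs
$$1-2Q\big(\tfrac12\|\Sigma_G^{-1/2}(m_G-m_{G'})\|\big)\le1-2Q\big(\mathscr L_0t/(2\nu)\big)$$
in total variation.

For equal means, put $Y=\Sigma_G-\Sigma_{G'}$. The two Kullback–Leibler divergences sum to
$$\tfrac12\operatorname{tr}(\Sigma_G^{-1}Y\Sigma_{G'}^{-1}Y)\le\|Y\|^2/(2\nu^4).$$
By Pinsker's inequality and Lemma 4, changing the covariance costs at most $Ct/\nu^2$.

If $G,G'$ have opposite labels, every readout has $e(G)+e(G')\ge1-d_{TV}(S(G),S(G'))$. Therefore
$$\frac{e(G)+e(G')}2\ge Q\Big(\frac{\mathscr L_0t}{2\nu}\Big)-C\frac{\sqrt n\log n+t}{\nu^2}.$$
The right side is convex and decreasing in $t\ge0$. Average over a coupling of $\eta^+$ and $\eta^-$, apply Jensen's inequality, and optimize the coupling. This proves (3). Lemma 4 gives $\mathscr L_0\le C$. ∎

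## C Proof of Theorem 3

The idea is to split the pooled vector into two parts. One part is independent of the noise and depends only on WL colors. The other has variance of order $n$ in every direction.

### C.1 Covers of Large Girth

Every finite graph has finite covers of arbitrarily large girth. We recall the standard construction. Take nodes $(v,a)$ with $a\in\mathbb Z_2^{E_G}$, and join $(u,a)$ to $(v,a+\mathbf 1_{uv})$ for each edge $uv$.

A cycle in this cover projects to a closed non-backtracking walk that uses each edge an even number of times. The edges of that walk contain a cycle, so the girth at least doubles. Now iterate.

Covers preserve colors. If the inputs $x$ are lifted to an $M$-fold cover $\tilde G$, the hidden states lift too, so
$$S(\tilde G,\tilde x)=M\,S(G,x).\tag{7}$$

### C.2 The Directions Affected by Noise

Let $\mathcal C$ be the set of colors that occur. At an acyclic node $v$ of color $\chi$, the radius-$2k$ ball is the tree $\chi$ itself. Let $F_\chi(x)$ be the sum of $h_u$ over the nodes $u$ within distance $k$ of $v$. This function of the inputs on the tree depends only on $\chi$, and it contains all terms of $S$ that depend on $x_v$.

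Let $V_\chi$ be the span of $F_\chi(x)-F_\chi(x')$ over inputs that differ only at the root. Put $V=\sum_{\chi\in\mathcal C}V_\chi$.

Take an observable $G$ and a cover $\tilde G$ of girth greater than $4k+1$. Every node of $\tilde G$ is acyclic and has a color in $\mathcal C$. Changing one input at a time shows that $S(\tilde G,\tilde x)-S(\tilde G,0)\in V$. By (7),
$$S(G,x)\in S(G,0)+V.$$
At zero input, $h_v$ is determined by the color of $v$. By WL equivalence, $s_0=S(G,0)$ is therefore the same for all observable graphs.

### C.3 The Variance Bound

Put $s^2=\sigma_n^2/d$. Let $X$ have independent $\mathcal N(0,s^2I/2)$ blocks on the tree $\chi$, and obtain $X'$ by resampling the root. Define
$$q_\chi(u)=\mathbb E\langle u,F_\chi(X)-F_\chi(X')\rangle^2.$$
By continuity and full support, $q_\chi(u)=0$ exactly when $u\perp V_\chi$. Hence $\sum_{\chi\in\mathcal C}q_\chi(u)\ge c_0>0$ for unit $u\in V$. There are finitely many possible sets $\mathcal C$, so $c_0$ can be chosen uniformly.

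Fix a unit $u\in V$. Let $Y=\langle u,S(G)\rangle$, and obtain $Y^{(v)}$ by resampling $x_v$. Since $\|x-\mu\|^2\le2\|x\|^2+2B_\mu^2$, the density of $\mathcal N(\mu,s^2I)$ dominates a fixed positive multiple of that of $\mathcal N(0,s^2I/2)$. Balls have bounded size, so each acyclic node $v$ of color $\chi$ satisfies
$$\tfrac12\mathbb E(Y-Y^{(v)})^2\ge c_1q_\chi(u)$$
for a fixed $c_1>0$.

Let $b$ bound the size of a radius-$k$ ball. Then $Y$ is a sum of functions of at most $b$ independent blocks each. Its orthogonal Hoeffding decomposition $Y=\sum_AY_A$ therefore involves only sets with $|A|\le b$. Consequently,
$$b\operatorname{var}Y\ge\sum_A|A|\,\mathbb EY_A^2=\sum_v\tfrac12\mathbb E(Y-Y^{(v)})^2\ge c_0c_1\alpha n.$$
This is the variance hypothesis. Inequality (4) follows from (3), $\mathscr L_0\le C$, and $Q(t)\ge1/2-t/\sqrt{2\pi}$.

### C.4 Uniformity for Polynomial Layers

Fix the depth and the polynomial degree. Each coordinate of $h_v$, in any such network, assigns a polynomial of bounded degree to each of finitely many rooted balls. These coordinates span a finite-dimensional space.

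Choose finitely many networks whose coordinates span this space, and run them in parallel. The result is one network with tame layers and pooled vector $S^*$. Every other network of this depth and degree has a pooled vector that is a linear function of $S^*$. Absorb that function into the readout, and apply (4) to $S^*$. ∎

## D Proofs of the Propositions

### D.1 Proof of Proposition 1

Let $M_j$ be a matching with $j$ edges, padded with isolated nodes, with $\mu\equiv0$. Then $\operatorname{dist}(M_i,M_j)=|i-j|$. One layer computes $S=(s,|E_G|)$, where $s=\sum_vx_v\sim\mathcal N(0,\tau^2)$.

Put $j=\lceil2\tau\rceil+2$, $t=\lceil2r\tau\rceil+1$ and $\theta=2\delta/r$. Choose $c$ with $\mathbb P(|s|>c)=r$, and let $\psi(s)=\operatorname{sgn}(s)\max(|s|-c,0)$. Define the task and the readout by the following table.

| Graph | Label | Weight in its class | Output |
|---|---|---|---|
| $M_0$ | $-1$ | $\theta$ | $\psi(s)-1/2$ |
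| $M_1$ | $+1$ | $\theta$ | $\psi(s)+1/2$ |
| $M_j$ | $-1$ | $1-\theta$ | $2r\min(s,0)-1/2$ |
| $M_{j+t}$ | $+1$ | $1-\theta$ | $2r\max(s,0)+1/2$ |

Each output is $1$-Lipschitz in $s$ and has mean derivative $r$.

The $L^2$ distance is $1$ between the first two outputs, and at most $2r\tau+1\le t$ between the last two. For any other pair it is at most $2\tau+1\le j-1$. Thus $\mathscr L=1$.

The error on each class is at most $\theta r/2=\delta$. Pairing $M_0$ with $M_1$ and $M_j$ with $M_{j+t}$ gives
$$\operatorname{disc}(f)\le\theta+(1-\theta)t\le2r\tau-4\delta\tau+2.\qquad∎$$

### D.2 Proof of Proposition 2

Take $d=1$ and $\mu\equiv0$. In each case the two graphs differ in at most four edges.

1. Matchings with $\lfloor n/4\rfloor$ and $\lfloor n/4\rfloor+1$ edges are separated by $S=|E_G|$.

2. Compare a disjoint union of $4$-cycles with the graph in which two of them are replaced by an $8$-cycle. Both are $2$-regular. With $\mathbf A$ the adjacency matrix, three polynomial layers compute $S=\|(\mathbf A^3-4\mathbf A)x\|^2$. The eigenvalues of $C_4$ lie in $\{0,\pm2\}$, so $S=0$ on the first graph. Since $C_8$ has eigenvalue $\sqrt2$, we have $S>0$ almost surely on the second.

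3. Compare $C_n$ with $C_{n-3}\sqcup C_3$. Let $P_v=\prod(x_v-x_u)$, where $u$ ranges over the endpoints of the eight walks of length three from $v$. Three polynomial layers compute the power sums $\sum x_u^j$ for $j\le8$, and hence $P_v$, by Newton's identities. If $v$ lies in a triangle, $P_v$ is identically zero. Otherwise it is a nonconstant Gaussian polynomial and has a density.

   Let $\omega$ be the Cantor function of a two-piece self-similar Cantor set of dimension $a$, extended by constants. It is $a$-Hölder and takes rational values outside a null set. Translate its argument so that $\omega(0)$ is irrational. Then $S=\sum_v\omega(P_v)$ is almost surely rational on the first graph and almost surely irrational on the second. ∎

### D.3 Proof of Proposition 3

*Lower bound.* Let $\tilde H$ be an $M$-fold cover of $H$ with girth greater than $\max(4k+1,|V(H)|)$, and let $b$ be its number of nodes. Let $G$ consist of $\lfloor n/(2b)\rfloor$ copies of $\tilde H$, padded with isolated nodes. Form $G'$ by replacing each of $t=\lceil c'\sqrt n\rceil$ copies by $M$ disjoint copies of $H$.

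For large $n$, this pair satisfies the hypotheses of Theorem 3 with $\alpha=1/(4b)$. Moreover,
$$\#H(G)=0,\qquad\#H(G')=tM,\qquad\operatorname{dist}(G,G')\le\lambda\Delta bt.$$
For small $c'$ and large $n$, (4) shows that thresholding $h$ at $tM/2$ has error at least $1/3$. So on one of the two graphs, the count is wrong by at least $tM/2$ with probability at least $1/3$.

*Upper bound.* Both versions of $\#H$ are finite linear combinations of homomorphism counts $\hom(F,\cdot)$ with $F$ connected (Lovász, 2012, Section 5.2). It suffices to estimate one such count.

Choose a spanning tree of $F$. For each remaining edge $ab$, attach to $a$ a new leaf $b'$, and call the resulting tree $T$. Then $\hom(F,G)$ counts the homomorphisms $\varphi:T\to G$ with $\varphi(b')=\varphi(b)$ for all new leaves. This condition depends only on the partition $\pi$ of $V(T)$ into fibers of $\varphi$.

Use one coordinate of the IDs. The law $\gamma_\pi$ of $(x_{\varphi(a)})_{a\in V(T)}$ also depends only on $\pi$. These finitely many Gaussian laws are mutually singular, and hence linearly independent. A linear combination of them with all moments zero must vanish, because its Fourier transform is entire. They are therefore linearly independent as functionals on polynomials.

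It follows that some polynomial $P$ has $\int P\,d\gamma_\pi=1$ when $\pi$ satisfies the condition, and $\int P\,d\gamma_\pi=0$ otherwise. Then
$$\sum_{\varphi\in\operatorname{Hom}(T,G)}P\big((x_{\varphi(a)})_a\big)$$
has mean $\hom(F,G)$.

Root $T$. The contribution of a monomial with exponents $(j_a)$ is $\sum_vz_{\rm root}(v)$, where
$$z_a(v)=x_v^{j_a}\prod_{b\text{ child of }a}\ \sum_{u\sim v}z_b(u).$$
Fixed polynomial layers compute this recursion, and a linear readout combines the contributions. By Lemma 4, the node states have bounded second moments. Each is independent of all but a bounded number of the others, so the variance is $O(n)$. ∎
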